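# Failure of Local Adaptivity for CART and Random Forests under Arbitrary Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether CART, with a suitable stopping or pruning rule, or Breiman's random forest attains the local minimax rate for Lipschitz regression without structural assumptions. The answer is negative, even for uniform covariates. For one fixed quadratic polynomial in $d$ variables, every pruning of the CART tree, with arbitrary leaf values, has convergence exponent at most $2^{1-\lfloor d/2\rfloor}$. The minimax exponent is $2/(d+2)$. Forests that examine all features also have an exponentially small worst-case exponent. Forests that examine $q\ge42$ random features per node are polynomially suboptimal. When $q\ge C\log^2d$, their worst-case local error also decays only polylogarithmically until the sample size is doubly exponential in $\sqrt q$. Finally, cost-complexity pruning with a penalty of the usual order is suboptimal in every dimension $d\ge2$, whereas under sufficient impurity decrease it lies between two threshold stopping rules.

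## 1 Introduction

CART [BFOS84] and random forests [B01] choose their cells from the responses. This is commonly expected to make them locally adaptive, with small cells where the regression function is rough and large cells where it is smooth. Minimax guarantees are known when the greedy search is replaced by global optimization over dyadic trees [D97] or by Mondrian partitions [MGS20].

For the greedy algorithms themselves, positive results require structure, such as additivity [SBV15, KT24] or sufficient impurity decrease [CVFL22, MW23]. Xu, Cai and Tan [XCT26] recently gave sufficient conditions under which CART with the minimum impurity decrease stopping rule is spatially adaptive. They ask about cost-complexity pruning, about random forests, and about other conditions that would suffice.

It is natural to hope that in fixed dimension no condition is needed. An interaction such as $x_1x_2$ defeats a stopping rule, because no single split reduces its variance. A fully grown tree, however, splits anyway and exposes the interaction, and pruning can afterwards keep the useful splits. We show that this hope fails, for reasons that lie in the splitting rule.

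The mechanism is visible for $x_1x_2+x_3x_4+\cdots$. Sampling fluctuations expose one pair. CART then refines that pair down to the noise level before it refines another, and a cell with $m$ observations is left with about $\sqrt m$. This happens once for every pair.

We make three contributions.

*(i)* For a fixed quadratic polynomial, we prove a lower bound whose exponent is exponentially small in $d$. It holds simultaneously for all stopping rules, prunings and leaf values.

*(ii)* We prove lower bounds for Breiman's forests with any number of trees, allowing bootstrap resampling and feature subsampling. Neither honesty nor balanced splits are assumed.

*(iii)* We show that cost-complexity pruning fails in every dimension $d\ge2$. Under sufficient impurity decrease, we establish the lower bound on the gains of retained splits that [XCT26] identify as missing.

Sections 2 and 3 describe the model and the algorithms, and Section 4 states the theorems. Section 5 presents the underlying estimates, and Section 6 contains all proofs.

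## 2 Preliminaries

### 2.1 Notations

The letters $c,C,n_0$ denote positive absolute constants, and $c,C$ may change between occurrences. Throughout,
$$d\ge2,\qquad n\ge\max(d,n_0),\qquad \Lambda:=d\log n,\qquad \kappa:=1/(2d^2).$$
Let $\mu$ be the uniform distribution on $[-1,1]^d$. For a box $A$, we write $u_i(A)$ for the length of its $i$-th side and $f_A$ for the $\mu$-average of $f$ over $A$.

### 2.2 Regression Model and Local Risk

We observe $Y_t=f(X_t)+\varepsilon_t$ for $t=1,\dots,n$. The variables $X_t\sim\mu$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, and $0\le\sigma\le1$. The target belongs to
$$\mathcal F:=\{f:\ |f|\le1,\ |f(x)-f(x')|\le\|x-x'\|_\infty\}.$$
Let $J:=[0.98,1]$ and $Q:=J^d$, and let $\mu_Q$ be uniform on $Q$. The *local risk* is
$$\mathcal R_Q(g):=\int(g-f)^2\,d\mu_Q.$$
The global risk is at least $100^{-d}\mathcal R_Q(g)$, so our lower bounds also hold globally with the same exponents.

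A regular histogram with $\lfloor n^{1/(d+2)}\rfloor$ bins per axis has mean squared error at most $Cn^{-2/(d+2)}$ at every point. This rate is minimax when $\sigma>0$ [S82]. Any method that adapts to local Hölder smoothness must in particular attain it on $Q$, up to logarithms.

## 3 Greedy Tree Methods for Regression

### 3.1 CART and Pruning

A tree uses weights $W_t$ that are independent of the data. They are the multiplicities of a uniformly drawn resample of size $n'\le n$, with or without replacement. Unit weights are a special case. Put
$$N(A):=\sum_tW_t\mathbf 1_A(X_t),\qquad m(A):=n'\mu(A),\qquad V(A):=n'\int_A(f-f_A)^2d\mu,$$
and let $\bar Y_A$ be the weighted mean response in $A$. An axis-parallel split of $A$ into boxes $A',A''$ of positive weight lowers the residual sum of squares by $Z^2$, where
$$Z:=\sqrt{N(A)p(1-p)}\,\bigl|\bar Y_{A'}-\bar Y_{A''}\bigr|,\qquad p:=N(A')/N(A).$$

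At each node, $q$ of the $d$ coordinates are drawn uniformly and independently of everything else. These are the *candidates*. The split maximizing $Z$ among them is made, with ties and threshold positions settled by any fixed rule. CART is the case $q=d$. The *full tree* is grown until every leaf contains one distinct resampled point.

A *tree estimator* is any function that is constant on each leaf of the full tree. This includes every stopped or pruned subtree, with ordinary, shrunken or honest leaf values. Two rules with parameter $\gamma>0$ are of special interest.

- *Minimum impurity decrease*, $\mathrm{MID}(\gamma)$, stops at a node when $Z^2<\gamma$.
- *Cost-complexity pruning*, $\mathrm{CCP}(\gamma)$, selects a subtree minimizing the residual sum of squares plus $\gamma$ times the number of leaves.

### 3.2 Random Forests

A *forest* $F$ is an average of tree estimators, each with its own weights and candidates and each bounded in absolute value by $\max_t|Y_t|$. The number of trees is arbitrary, and the infinite forest is included. The usual defaults in regression are $q=d$ and $q=\lfloor d/3\rfloor$.

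## 4 Main Results

### 4.1 Lower Bound for a Single Tree

**Theorem 1.** *Let $q=d$ and $f(x)=\kappa\sum_{j\le d/2}x_{2j-1}x_{2j}$. With probability at least $1-n^{-100}$, every tree estimator $T$ satisfies*
$$\mathcal R_Q(T)\ge\Lambda^{-C}\,n^{-2^{1-\lfloor d/2\rfloor}}.$$

The target does not depend on $n$, and the pruning and leaf values may be chosen with knowledge of it. The exponent is below $2/(d+2)$ for all $d\ge8$. For $d=20$ it is $1/512$, against $1/11$ for the histogram.

### 4.2 Lower Bounds for Random Forests

**Theorem 2.** *Every forest $F$ satisfies the following.*

*(i) If $q=d\ge8$, then $\sup_{f\in\mathcal F}\mathbb E\mathcal R_Q(F)\ge\Lambda^{-C}n^{-2^{2-\lfloor d/4\rfloor}}$.*

*(ii) If $q\ge C(\log\log n)\log\Lambda$, then $\sup_{f\in\mathcal F}\mathbb E\mathcal R_Q(F)\ge\Lambda^{-C}$.*

When $q\ge C\log^2d$, part (ii) applies for all $n\le\exp(\exp(c\sqrt q))$. Throughout this range the worst-case local risk stays above $\exp(-C\sqrt q)$. The histogram reaches that accuracy with $\exp(Cd\sqrt q)$ observations.

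The next theorem treats feature subsampling at all sample sizes.

**Theorem 3.** *Every forest $F$ satisfies $\sup_{f\in\mathcal F}\mathbb E\mathcal R_Q(F)\ge\Lambda^{-C}n^{-\zeta}$, where one may take*
$$\zeta=\frac{16}{q(q+2)}\quad\text{if }q\ge2,\qquad\qquad\zeta=\frac{80}{qd}\quad\text{if }q\ge40.$$

Forests are therefore polynomially suboptimal for $q=d\ge9$, for $q=\lfloor d/3\rfloor$ with $d\ge72$, and whenever $42\le q\le d$.

### 4.3 Cost-Complexity Pruning in Every Dimension

In this subsection $q=d$ and all weights equal one.

**Theorem 4.** *For every $d\ge2$ and $n$ there is $f\in\mathcal F$ such that, with probability at least $1-n^{-100}$, the following holds for all $\gamma\ge Cd\log n$. The estimators $T$ given by $\mathrm{CCP}(\gamma)$ and $\mathrm{MID}(\gamma)$ satisfy*
$$\mathcal R_Q(T)\ge\Lambda^{-C}n^{-4/(3(d+1))}.$$

Here $4/(3(d+1))<2/(d+2)$ for every $d\ge2$.

Following [CVFL22], we say that $f$ has *sufficient impurity decrease* with constant $\vartheta\in(0,1]$ if every box $A$ satisfies
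$$\sup_{\text{splits of }A}\frac{m(A')m(A'')}{m(A)}(f_{A'}-f_{A''})^2\ge\vartheta V(A),$$
where the supremum runs over all coordinates and thresholds.

**Theorem 5.** *Suppose that $|f|\le1$ and that $f$ has sufficient impurity decrease. With probability at least $1-n^{-100}$, for all $\gamma\ge Cd\log n/\vartheta$, every leaf $A$ of $\mathrm{CCP}(\gamma)$ has $V(A)\le9\gamma/\vartheta$, and every retained split has $Z^2\ge\vartheta\gamma/128$. Moreover,*
$$\mathrm{MID}(2\gamma)\subseteq\mathrm{CCP}(\gamma)\subseteq\mathrm{MID}(\vartheta\gamma/128).$$

The argument of [XCT26] rests on two certificates: small variation in each leaf and large gain at its parent. They observe that pruning may lose the second, since strong descendants can pay for a weak split. Theorem 5 excludes this under sufficient impurity decrease.

### 4.4 Comments and Discussions

The closest lower bounds are the following.

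- Tan, Agarwal and Yu [TAY22] show that honest trees cannot beat $n^{-2/(d+2)}$ on additive models. This is compatible with minimaxity over $\mathcal F$.
- Tan, Klusowski and Balasubramanian [TKB24] show that greedy trees and forests can need $\exp(\Omega(d))$ observations for sparse functions of binary features. A histogram needs that many too.
- Cattaneo, Klusowski and Tian [CKT22] obtain slow pointwise rates from splits near cell boundaries. Our bounds concern the integrated error on a fixed cube.
- Centered forests are suboptimal, but their exponent is still of order $1/d$ [K21].

To our knowledge, no earlier result gives an exponent of smaller order than $1/d$ for these algorithms with Lipschitz targets and uniform covariates.

Several ingredients are classical. It is well known that pure interactions are invisible to one split. Distracting a greedy rule underlies the inconsistency examples of [DGL96, BDL08], which use specially constructed irregular distributions. Lemma 1 is a form of adaptive concentration [WW15], and Proposition 2(ii) uses the balancing effect of multiple choices [ABKU99]. The main new step is Proposition 1, which shows that interactions are exhausted one at a time, wherever the noise-driven splits fall.

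We do not prove matching upper bounds. We also leave open dimension one, and the asymptotic rate of forests with $q<42$ and $q(q+2)\le8(d+2)$.

## 5 Error Analysis

### 5.1 Analysis of Splits and Branches

Let $w:=102\log n$ for resampling with replacement, and $w:=1$ otherwise. Put $\lambda:=C_0\sqrt{wd\log n}$ for a large absolute constant $C_0$.

**Lemma 1.** *Let $|f|\le1$. There is an event $\mathcal E$, determined by the data and weights, with $\mathbb P(\mathcal E)\ge1-n^{-100}$. On it, $\max_tW_t\le w\le\lambda$, $\max_t|Y_t|\le\lambda$, and all boxes satisfy*
$$\sqrt{N(A)}\,|\bar Y_A-f_A|\le\lambda,\qquad N(A)\le2m(A)+\lambda^2,\qquad m(A)\le2N(A)+\lambda^2.\tag{1}$$

On $\mathcal E$, every node therefore has $m(A)\le3\lambda^2N(A)$, and every split satisfies
$$\Bigl|Z-\sqrt{N(A)p(1-p)}\,|f_{A'}-f_{A''}|\Bigr|\le2\lambda.\tag{2}$$

**Lemma 2.** *On $\mathcal E$, let $A$ be a node, let $s_1,\dots,s_d\in[0,\sqrt{N(A)}]$, and let $S\ge1000\lambda$. Suppose that, for each $i$, every split along coordinate $i$ satisfies*
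$$\bigl|Z-2\sqrt{p(1-p)}\,s_i\bigr|\le S/200.$$
*Let $s^*$ be the largest $s_i$ among the candidates. If $s^*\ge S$, then the chosen coordinate has $s_i\ge0.98s^*$, and the chosen split has $0.4\le p\le0.6$.*

**Lemma 3.** *On $\mathcal E$, let $\gamma\ge40\lambda^2$. If the branch of $\mathrm{CCP}(\gamma)$ or $\mathrm{MID}(\gamma)$ rooted at $A$ contains $a$ splits, then $V(A)\ge\gamma a/8$.*

### 5.2 A Test Function for Forests

Fix an integer $\nu\ge1$ and put $\eta:=\kappa/(1000\nu)$. Divide $J$ into $2\nu$ equal intervals. On these, let $\varphi$ be alternately a positive and a negative trapezoid of height one, each ramp occupying a fraction $1/(4d)$ of its interval. Set $\varphi=0$ outside $J$.

The function $\varphi$ is $400\nu d$-Lipschitz. On each of its $\nu$ periods it has mean zero and mean square at least $1-1/(2d)$. Its integral over any interval is at most $|J|/\nu$ in absolute value.

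For a set $D$ of coordinates, put $\psi(x):=\prod_{i\in D}\varphi(x_i)$. Let $b_i(B)$ be the fraction of $J$ covered by the $i$-th side of a box $B$. Then, for every $D'\subseteq D$,
$$\int\psi^2d\mu_Q\ge\frac12,\qquad\Bigl|\int_B\psi\,d\mu_Q\Bigr|\le\nu^{-|D'|}\prod_{i\notin D'}b_i(B).\tag{3}$$

**Lemma 4.** *Suppose that $\int f\psi\,d\mu_Q\ge\tau\ge n^{-20}$. Suppose also that, on $\mathcal E$,*
$$\mathbb E_{\mathrm{cand}}\sum_{B}\Bigl|\int_B\psi\,d\mu_Q\Bigr|\le\frac{\tau}{3\lambda},$$
*where the sum is over the leaves of the full tree and the expectation is over the candidates. Then every forest has $\mathbb E\mathcal R_Q(F)\ge\tau^2/4$.*

### 5.3 Analysis of the Quadratic Target

Let $g\in\{k,2k\}$ and $2gr\le d$. Choose $g$ disjoint *groups* of coordinates, each consisting of two *halves* $H_j,H_j'$ of size $r$. With $x_H:=\sum_{i\in H}x_i$, define
$$f(x):=\kappa\sum_{j=1}^gx_{H_j}x_{H_j'}+\eta\,\psi(x)\prod_{j=1}^k\frac{x_{H_j}x_{H_j'}}{r^2}.\tag{4}$$
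If $g=2k$, the set $D$ consists of the coordinates of the last $k$ groups. If $g=k$, the second term is omitted. Each of the two terms is bounded by $1/4$ and is $1/4$-Lipschitz, so $f\in\mathcal F$.

Put $\ell:=\lceil r/2\rceil$. A coordinate is *wide* at $A$ if $u_i(A)\ge1.8$. A group is *open* if each of its halves has at least $\ell$ wide coordinates, and *closed* otherwise. Along a path, a closed group stays closed.

**Proposition 1.** *Let $f$ be given by (4), fix $x\in Q$, and work on $\mathcal E$. With probability at least $1-2(1-q/d)^{r/2}\log n$ over the candidates, $x$ lies in a node $A$ with at most $k-1$ closed groups and*
$$N(A)\le L:=C\lambda^4\kappa^{-2}n^{2^{1-k}}.$$

### 5.4 Analysis of the Linear Target

Now let $D$ consist of the last $h$ coordinates, and call the others *active*. Define
$$f(x):=\kappa\sum_{i\le d-h}x_i+\eta\psi(x),\tag{5}$$
which also belongs to $\mathcal F$. A node is *intact* if all its sides in $D$ equal $[-1,1]$. Put $K:=(48000\lambda/\kappa)^2$.

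**Proposition 2.** *Let $f$ be given by (5), fix $x\in Q$, and work on $\mathcal E$.*

*(i) If $2\le h\le q$, then $x$ lies in an intact node with $N(A)\le Kn^{2/(q-h+2)}$.*

*(ii) If $q\ge40$ and $h=\lfloor q/2\rfloor$, then with probability at least $1-dK^{-2}n^{-1/d}$ over the candidates, $x$ lies in an intact node with $N(A)\le K^{11}n^{18/d}$.*

## 6 Proofs

### 6.1 Proofs Related to Sections 5.1 and 5.2

**Proof of Lemma 1.** Under resampling with replacement, $\mathbb P(W_t\ge a)\le1/a!$ for integers $a$. Hence $\max_tW_t\le w$ except with probability $n^{-101}$. Condition on such weights and put $\Gamma:=wd\log n$.

Divide each axis into $n$ equal intervals. Bernstein's inequality and a union bound give, except with probability $n^{-101}$,
$$\Bigl|\sum_tW_t\phi(X_t)\mathbf 1_B(X_t)-n'\int_B\phi\,d\mu\Bigr|\le C\bigl(\sqrt{\Gamma m(B)}+\Gamma\bigr)$$
for $\phi\in\{1,f\}$ and all $B$ that are grid boxes or differences of nested grid boxes. Every box lies between grid boxes $A^-\subseteq A^+$ with $m(A^+\setminus A^-)\le2d$, and hence $N(A^+\setminus A^-)\le C\Gamma$. The bound therefore extends to all boxes.

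The case $\phi=1$ gives the last two inequalities in (1). Combining the two cases gives
$$\Bigl|\sum_tW_t(f(X_t)-f_A)\mathbf 1_A(X_t)\Bigr|\le C\bigl(\sqrt{\Gamma N(A)}+\Gamma\bigr).$$
This sum is also at most $2N(A)$ in absolute value, so it is at most $C\sqrt{\Gamma N(A)}$.

Given the covariates, boxes select at most $(n+1)^{2d}$ subsets of the sample. Each weighted noise sum is Gaussian with variance at most $wN(A)$. Gaussian tail bounds control these sums and $\max_t|Y_t|$, each except with probability $n^{-101}$. Taking $C_0$ large completes the proof. ∎

**Proof of Lemma 2.** We have $N(A)\ge S^2\ge10^6\lambda^2$. The covariate values are almost surely distinct, so each coordinate has a split with $|2p-1|\le w/N(A)$. Such a split has $2\sqrt{p(1-p)}\ge0.99$. Comparing the chosen split with this split along the candidate attaining $s^*$ gives
$$2\sqrt{p(1-p)}\,s_i\ge0.99s^*-S/100\ge0.98s^*.$$
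Thus $s_i\ge0.98s^*$. Since also $s_i\le s^*$, we get $(2p-1)^2\le1-0.98^2<0.04$. ∎

**Proof of Lemma 3.** Let $a\ge1$. Under either rule, the branch lowers the residual sum of squares by at least $\gamma a$. Summing over its $a+1\le2a$ leaves and using (1),
$$\gamma a\le\sum_BN(B)(\bar Y_B-f_A)^2\le\sum_B\Bigl[2\lambda^2+2\bigl(2m(B)+\lambda^2\bigr)(f_B-f_A)^2\Bigr]\le20a\lambda^2+4V(A).$$
The claim follows from $\gamma\ge40\lambda^2$. ∎

**Proof of Lemma 4.** Since $\mathbb E\max_tY_t^2\le2n$, each tree satisfies
$$\mathbb E\Bigl|\int T\psi\,d\mu_Q\Bigr|\le\frac\tau3+\sqrt{2n\cdot n^{-100}}\le\frac\tau2.$$
Averaging over the trees gives $\mathbb E\int(f-F)\psi\,d\mu_Q\ge\tau/2$. Now use $|\psi|\le1$ and the Cauchy–Schwarz inequality. ∎

### 6.2 Proofs Related to Section 5.3

**Proof of Proposition 1.** Follow the path of $x$ for as long as at most $k-1$ groups are closed. All nodes below are on this part of the path.

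*Step 1: scores.* At a node $A$, write $N=N(A)$, and let $c_H$ be the sum of the midpoints of the sides in the half $H$. If coordinate $i$ belongs to a group whose other half is $H$, put
$$s_i:=\tfrac14\kappa\sqrt N\,|c_H|\,u_i\le\sqrt N.$$
Put $s_i:=0$ outside the groups, and let $S$ be the $\ell$-th largest of $s_1,\dots,s_d$. For a group $G$ with halves $H,H'$, define
$$e_G:=0.45\,\kappa\sqrt N\max(|c_H|,|c_{H'}|).$$
If $G$ is open, each half has $\ell$ sides of length at least $1.8$. Hence
$$e_G\le S,\qquad s_i\le\tfrac{10}9e_G\quad(i\in G).\tag{6}$$

For any split along $i$, the midpoints of the two new sides differ by $u_i/2$. The first term of (4) therefore contributes exactly $2\sqrt{p(1-p)}\,s_i$ in (2).

To bound the second term, take an open group among the first $k$, and a half $H$ of it that does not contain $i$. By independence of the coordinates, the mean of the second term over either child is at most $\eta|c_H|$ in absolute value. Its contribution in (2) is thus at most $\eta\sqrt N|c_H|\le S/450$, by (6). Consequently,
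$$\bigl|Z-2\sqrt{p(1-p)}\,s_i\bigr|\le2\lambda+S/450.\tag{7}$$

*Step 2: candidates.* Put $\theta:=1000\lambda$ and call a node *strong* if $S\ge\theta$. At a strong node, the right side of (7) is at most $S/200$. Lemma 2 then applies unless the candidates miss all coordinates with $s_i\ge S$. Given the ancestors, a miss has probability at most $(1-q/d)^\ell$.

Each strong node without a miss multiplies $N$ by at most $0.6$. So there are at most $2\log n$ strong nodes up to and including the first miss. With the probability stated in the proposition, no miss occurs. We assume this from now on.

*Step 3: an invariant.* We prove the following by induction along the path.

- (a) At most one open group has $e_G>\theta$.
- (b) If the split lies in an open group $G$, then at the child every other open group $G'$ has $e_{G'}\le\theta$.
- (c) If the split lies in an open group with $e_G\le\theta$, then $S\le1.2\theta$.

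At the root all midpoints vanish, so (a) holds. Suppose that (a) holds at $A$, and let $A'$ be the next node. For a group that is not split, $e_G$ is multiplied by $\sqrt{N(A')/N(A)}\le1$. Thus (a) persists if the split lies in no open group.

Suppose that the split is along a coordinate $i$ of an open group $G$. There are three cases.

- If $e_G>\theta$, then (b) follows from (a), and (c) is vacuous.
- If $e_G\le\theta$ and $S<\theta$, then (c) holds, and (b) follows from (6).
- If $e_G\le\theta\le S$, then Lemma 2 and (6) give $0.98S\le s_i\le\frac{10}9\theta$, which proves (c). The split is balanced, so every other open group has $e_{G'}\le\sqrt{0.6}\cdot1.2\theta<\theta$ at $A'$. This proves (b).

In each case, (b) implies (a) at $A'$.

*Step 4: each closure takes a square root.* Let $A_j$ be the node whose split closes a group for the $j$-th time, and call that group $G_j$. Suppose that $j<k$ and that $A_{j+1}$ exists. Let $A^*$ be the first node after $A_j$ whose split lies in an open group. Then $A_{j+1}\subseteq A^*$.

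By (b), all open groups have $e_G\le\theta$ at the child of $A_j$. None of them is split before $A^*$, so the same holds at $A^*$. By (c), $S(A^*)\le1200\lambda$.

Every side of $A^*$ contains a point of $J$. Its midpoint is therefore at least $-0.01$, and at least $0.08$ if the side is not wide. A half with at most $\ell-1<r/2$ wide coordinates thus has
$$c_H\ge0.035r\ge1/30.$$
Since $G_j$ is closed, one of its halves has this property. At least $r-\ell+1$ coordinates of the other half have $s_i\le S(A^*)$, and hence
$$u_i\le\omega:=\frac{144000\lambda}{\kappa\sqrt{N(A^*)}}.$$

If $\omega<1.8$, this other half also has at most $\ell-1$ wide coordinates. The same argument then gives $r-\ell+1$ sides of length at most $\omega$ in the first half. At $A_j$, each half had at least $\ell$ wide coordinates. So in each half some side has shrunk from at least $1.8$ to at most $\omega$, and
$$m(A^*)\le\omega^2m(A_j).$$
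This inequality is trivial if $\omega\ge1.8$.

Using $m(A^*)\le3\lambda^2N(A^*)$, we obtain
$$m(A_{j+1})^2\le m(A^*)^2\le M\,m(A_j),\qquad M:=3\lambda^2(144000\lambda/\kappa)^2.$$
Since $m(A_1)\le n$, induction gives $m(A_k)\le Mn^{2^{1-k}}$ whenever $A_k$ exists. By (1), the node $A_k$ then has the required properties. If $A_k$ does not exist, the leaf containing $x$ has at most $k-1$ closed groups and weight at most $w\le L$. ∎

### 6.3 Proofs Related to Section 5.4

**Proof of Proposition 2.** Since $h\ge2$, the function $\psi$ has mean zero on both children of any split of an intact node. By (2), the approximation required in Lemma 2 holds there with $S=1000\lambda$, with $s_i=\kappa\sqrt Nu_i/4$ for active $i$, and with $s_i=0$ for $i\in D$.

*(i)* Let $A$ be the last intact node containing $x$. We may assume $N(A)\ge K$. Then $A$ is not a leaf, and $m(A)\ge N(A)/4$. Its split lies in $D$, so by Lemma 2 every active candidate has $s_i<1000\lambda$, and hence $u_i/2\le\sqrt{K/N(A)}$. There are at least $q-h$ active candidates. Therefore
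$$N(A)/4\le n\bigl(K/N(A)\bigr)^{(q-h)/2},$$
which proves (i).

*(ii)* Let $A^*$ be the first node containing $x$ at which some active coordinate has $s_i<1000\lambda$. It exists because leaves have this property. At every earlier node, Lemma 2 shows that the split is active and that $0.4\le p\le0.6$. Thus $A^*$ is intact and has at most $2\log n$ ancestors. By (1) and $N\ge10^6\lambda^2$, each of these splits leaves at least a fraction $0.099$ of the side it cuts.

At each node, let $U$ consist of the $\lfloor(d-h)/2\rfloor$ longest active sides, and let $\bar u$ be the shortest length in $U$. The value $\bar u$ is nonincreasing along the path. Call an ancestor of $A^*$ *bad for $i$* if $i$ is a candidate and no other candidate lies in $U$. Since $d\ge q\ge40$, we have $|U|-1\ge(d-1)/5$. The conditional probability of being bad for $i$ is therefore at most
$$\frac qd\Bigl(\frac45\Bigr)^{q-1}\le\frac1{4d}.$$
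If $\beta_i$ counts these ancestors, then
$$\mathbb E_{\mathrm{cand}}\,e^{\beta_i}\le\Bigl(1+\frac{e-1}{4d}\Bigr)^{2\log n}\le n^{1/d}.$$
By Markov's inequality and a union bound, $\beta:=\max_i\beta_i$ satisfies $e^\beta\le K^2n^{2/d}$ with the stated probability.

If $i$ is split at a node that is not bad for it, Lemma 2 gives $u_i\ge0.98\bar u$ before the split. Its new length is then at least $\bar u(A^*)/12$. Considering the last such split, or the root if there is none, shows that every active coordinate satisfies
$$u_i(A^*)\ge12^{-1-\beta}\,\bar u(A^*).$$

We may assume $N(A^*)\ge K$, so that $m(A^*)\ge1$. At least $d/4$ sides have length at most $\bar u(A^*)$, which forces $\bar u(A^*)\ge n^{-4/d}$. On the other hand, some active side has length at most $4000\lambda/(\kappa\sqrt{N(A^*)})$. Hence
$$N(A^*)\le K\,144^{\beta}n^{8/d}\le Ke^{5\beta}n^{8/d}\le K^{11}n^{18/d}.\qquad∎$$

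### 6.4 Proofs Related to Sections 4.1 and 4.2

We first record a counting bound for the target (4). Let $\mathcal A$ consist of the maximal nodes that have weight at most $L$ and at most $k-1$ closed groups. These nodes are disjoint, and each contains at most $L$ leaves. For $A\in\mathcal A$, choose an open group among the last $k$, and let $D_A$ contain one wide coordinate from each of its halves. Then
$$\sum_{A\in\mathcal A}\ \sum_{\text{leaves }B\subseteq A}\ \prod_{i\notin D_A}b_i(B)\le d^2L.\tag{8}$$
To see this, fix a pair $D'$. Consider the product distribution that is uniform on $[-1,1]$ in the coordinates of $D'$ and uniform on $J$ in the others. If $D_A=D'$, then $A$ has mass at least $0.81\prod_{i\notin D'}b_i(A)$. These masses sum to at most one, and there are at most $d^2/2$ pairs.

**Proof of Theorem 1.** Take $r=1$ and $g=k=\lfloor d/2\rfloor$ in (4). Since $q=d$, Proposition 1 shows that $\mathcal A$ covers $Q$ on $\mathcal E$.

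Let $B\subseteq A\in\mathcal A$ be a leaf with $\mu_Q(B)>0$. Write $D_A=\{i,i'\}$ and $\pi_B:=b_i(B)b_{i'}(B)$. On $Q$, the target is affine in each of $x_i$ and $x_{i'}$ separately, with slope at least $0.98\kappa$. Since $T$ is constant on $B$,
$$\int_B(T-f)^2d\mu_Q\ge c\kappa^2\mu_Q(B)\max\{b_i(B),b_{i'}(B)\}^2\ge c\kappa^2\mu_Q(B)\pi_B.$$
By the Cauchy–Schwarz inequality and (8),
$$1\le\sum_B\mu_Q(B)\pi_B\cdot\sum_B\frac{\mu_Q(B)}{\pi_B}\le d^2L\sum_B\mu_Q(B)\pi_B.$$
Thus $\mathcal R_Q(T)\ge c\kappa^2/(d^2L)$, which is the assertion. ∎

**Proof of Theorem 2.** Put $k_n:=\lceil\log_2\log n\rceil+1$, so that $2^{k_n}\le4\log n$ and $n^{2^{1-k_n}}\le e$. Take $k=\min(\lfloor d/4\rfloor,k_n)$ in part (i), and $k=k_n$ in part (ii). In both cases $2\le k\le d/4$. Use (4) with
$$g=2k,\qquad r=\lfloor d/(4k)\rfloor\ge d/(8k),\qquad\nu=\lceil12000\cdot2^k\lambda d^2L/\kappa\rceil.$$

Since $|D|\ge4$, every quadratic monomial is orthogonal to $\psi$ under $\mu_Q$. Hence
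$$\int f\psi\,d\mu_Q\ge0.99^{2k}\eta/2\ge\tau:=2^{-k-1}\eta.$$
Substituting the parameters gives
$$\tau\ge c\,4^{-k}\lambda^{-5}d^{-10}n^{-2^{1-k}}.$$
In particular, $\tau\ge n^{-20}$ and $\tau\ge\Lambda^{-C_1}n^{-2^{1-k}}$ for an absolute constant $C_1$.

Leaves outside $\mathcal A$ contribute at most their $\mu_Q$-mass to the sum in Lemma 4. By (3), (8), Proposition 1 and Fubini's theorem, the expectation of that sum is at most
$$d^2L\nu^{-2}+2(1-q/d)^{r/2}\log n.$$
The first term is at most $\tau/(6\lambda)$ by the choice of $\nu$. The second vanishes in part (i). In part (ii) it is at most $2e^{-q/(16k)}\log n$, which is below $\tau/(6\lambda)$ once the constant in the hypothesis on $q$ is large enough. Lemma 4 gives $\mathbb E\mathcal R_Q(F)\ge\tau^2/4$, proving both parts. ∎

**Proof of Theorem 3.** Use (5), with $h=\lfloor(q+3)/2\rfloor$ for the first exponent and $h=\lfloor q/2\rfloor$ for the second. Let $L'$ be the corresponding bound on $N(A)$ in Proposition 2, and set
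$$\nu:=\lceil(KL')^{1/(h-1)}\rceil,\qquad\tau:=\eta/2.$$
Then $\int f\psi\,d\mu_Q\ge\tau$. We have $\nu\le2K^2n$ in the first case and $\nu\le2Kn^{1/d}$ in the second, so $\tau\ge n^{-20}$.

By (3), the leaves inside an intact node $A$ of weight at most $L'$ contribute at most $L'\nu^{-h}\mu_Q(A)$ to the sum in Lemma 4. The maximal such nodes are disjoint, so together they contribute at most
$$L'\nu^{-h}\le\frac1{K\nu}\le\frac\tau{6\lambda}.$$
The remaining leaves have $\mu_Q$-mass zero in the first case. In the second, their expected mass is at most $dK^{-2}n^{-1/d}\le\tau/(6\lambda)$.

Lemma 4 now gives $\mathbb E\mathcal R_Q(F)\ge\eta^2/16$. The resulting exponents are, respectively,
$$\frac4{(h-1)(q-h+2)}\le\frac{16}{q(q+2)}\qquad\text{and}\qquad\frac{36}{d(h-1)}\le\frac{80}{qd}.\qquad∎$$

### 6.5 Proofs Related to Section 4.3

**Proof of Theorem 4.** Use (5) with $h=1$, and set
$$K_1:=8000\lambda^2/\kappa,\qquad\nu:=\lceil8dK_1^2n^{2/(3(d+1))}\rceil.$$
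Work on $\mathcal E$, with $\gamma\ge40\lambda^2$. The last intact nodes on the paths of the full tree partition the cube. Let $A$ be one of them that is not a leaf, and write $m=m(A)$.

Suppose that a split along $x_d$ gives a child $A'$ a fraction $v$ of the volume of $A$. Then $\psi_{A'}^2\le\min\{1,1/(\nu v)\}$, so (1) yields $N(A')\psi_{A'}^2\le2m/\nu+\lambda^2$. By (2), every split along $x_d$ therefore has
$$Z\le4\lambda+3\eta\sqrt{m/\nu}.$$
Apply Lemma 2 with $s_d=0$, with $s_i=\kappa\sqrt{N(A)}u_i/4$ for $i<d$, and with $S=1000(\lambda+\eta\sqrt{m/\nu})$. Since $x_d$ is chosen, we have $s_i<S$ for all $i<d$. Together with $m\le3\lambda^2N(A)$, this gives
$$u_i\le K_1m^{-1/2}+8\lambda\nu^{-3/2}\le K_1m^{-1/2}+n^{-1/(d+1)}.$$

If $m>K_1^2n^{2/(d+1)}$, then $m=n\prod_{i<d}(u_i/2)\le n^{2/(d+1)}$, a contradiction. Hence $m\le K_1^2n^{2/(d+1)}$ and $u_i\sqrt m\le2K_1$. It follows that
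$$V(A)\le dK_1^2+m/\nu^2\le\nu/4.$$

By Lemma 3, either rule retains at most $\nu/4$ splits inside $A$. This is trivially true for the intact leaves as well. So, in every cell of the partition, at least three quarters of the periods of $\varphi$ contain no retained $x_d$-threshold in their interior.

Fix the other coordinates. On such a period $T$ is constant, while $f$ has variance at least $\eta^2/2$. Therefore $\mathcal R_Q(T)\ge\eta^2/4$, which is the assertion. ∎

**Proof of Theorem 5.** Work on $\mathcal E$, with $\gamma\ge576\lambda^2/\vartheta$. Let $Z(A)$ be the largest value of $Z$ at a node $A$, and set it to zero at a leaf of the full tree. By (1) and (2), any split with two children of positive weight satisfies
$$\frac{m(A')m(A'')}{m(A)}(f_{A'}-f_{A''})^2\le\bigl(4N(A)p(1-p)+\lambda^2\bigr)(f_{A'}-f_{A''})^2\le8Z(A)^2+36\lambda^2.$$
If one child has weight zero, the left side is at most $4\lambda^2$. Thus
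$$\vartheta V(A)\le8Z(A)^2+36\lambda^2.\tag{9}$$

At a leaf of $\mathrm{CCP}(\gamma)$ we have $Z(A)^2\le\gamma$, since otherwise one more split would lower the criterion. This gives the first inclusion, and (9) gives $V(A)\le9\gamma/\vartheta$.

At an internal node, Lemma 3 gives $V(A)\ge\gamma/8$. Then (9) yields $Z(A)^2\ge\vartheta\gamma/128$, which also proves the second inclusion. ∎

## 7 Conclusion

Greedy splitting spends the sample on whichever part of the signal is currently visible, and neither pruning nor averaging recovers that loss. Structural conditions are therefore necessary for local adaptivity of CART, and of forests with sufficiently many candidate features. Without them, these methods can be far slower than a regular histogram. Their exact worst-case exponents remain to be determined.
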